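\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\rd}{{\mathrm d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\title[Wrong fixed points of forward Euler]{Forward Euler for the KL gradient flow has wrong fixed points, and convex order locates them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask where the forward-Euler scheme for the Wasserstein gradient flow of the KL divergence can come to rest if the gradient exists at every step. For a smooth, strongly log-concave target with Lipschitz score, and any small step size, the target is the only fixed point with a bounded positive $C^2$ density. With $C^{1,1}_{\mathrm{loc}}$ in place of $C^2$, the fixed points are dense in an unbounded convex set, namely the measures that dominate their own update in convex order. For the standard Gaussian target this is exactly the set of limits of the scheme, and each of its elements attracts a dense set of initial data.
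\end{abstract}

\maketitle

\noindent\textbf{Keywords.} Wasserstein gradient flow, spurious fixed points, convex order, convex integration

\section{Introduction}
Many problems in sampling and variational inference ask for the minimizer of $F[\rho]=\mathrm{KL}(\rho\vert\pi)$, where $\pi=e^{-U}$ is a given density on $\R^d$. The Wasserstein gradient flow of $F$ is the Fokker--Planck equation~\cite{JKO98}, which moves mass with velocity $-\nabla\ln(\rho/\pi)$. Freezing this velocity for a time $h$ gives the forward-Euler scheme
\begin{equation}\label{eqn:FE}
\rho_{k+1}=\Phi(\rho_k)\,,\qquad \Phi(\rho)=(T_\rho)_\sharp\rho\,,\qquad T_\rho(x)=x-h\nabla\ln\frac{\rho}{\pi}(x)\,.\tag{FE}
\end{equation}
It is a gradient step whenever $\rho_k$ lies in the set $\D=D(|\partial F|)$ on which the Wasserstein gradient exists.

Xu and Li~\cite{XL24} showed that~\eqref{eqn:FE} can leave $\D$ in one step. They found two causes: $T_\rho$ may fail to be injective, and each step uses up two derivatives. If the formula is then applied outside $\D$, the iterates can stay away from $\pi$ forever. In~\cite{XL25} they also note that a discontinuous, piecewise constant multiple of $\pi$ does not move at all. Each of these wrong answers arises after the gradient has ceased to exist.

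This leaves a question. \emph{If the gradient exists at every step and the scheme converges, must the limit be $\pi$? If not, what can it be?} In Euclidean space a convergent run of gradient descent on a $C^1$ function ends at a critical point. In the terminology of~\cite{HIS90}, Euler's method has no spurious equilibria. For strongly convex $U$, the only critical point of $F$ is $\pi$.

The Wasserstein scheme behaves differently, because a map can move points while preserving their law. We show that the folding of $T_\rho$ can exactly undo the loss of derivatives. In every dimension and for every small $h$, there are fixed points $\rho\neq\pi$ in $\D$ with positive density and locally Lipschitz velocity. Their closure is
\[
\C_h=\{\rho\in\D:\ \Phi(\rho)\preceq\rho\}\,,
\]
where $\preceq$ is the convex order (Theorem~\ref{thm:main}). This set is unbounded, and it does not shrink when $h$ is reduced. The regularity is sharp, since bounded positive $C^2$ fixed points equal $\pi$. For the standard Gaussian target we identify $\C_h$ with the set of all limits of~\eqref{eqn:FE}, and we find its limit as $h\to0$ (Theorem~\ref{thm:gauss}). In that case a limit of the scheme always has the right mean and never underestimates a convex observable, while its variance can be arbitrarily large.

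These results qualify the conclusion, drawn in~\cite{XL24,XL25}, that data with finitely many derivatives must break down in finitely many steps. The proposition behind that conclusion concerns injective steps and is unaffected. On the positive side, explicit schemes converge for dissipative probability vector fields~\cite{CSS23}, a theory that does not cover the present setting~\cite{XL25}; see also~\cite{TCT26} for convergence of~\eqref{eqn:FE} as a sampler.

Our method is convex integration. We take from~\cite{MS03,DS09} the strategy of relaxing an equation to an inequality and then adding oscillations. Refining the oscillations near a boundary is also a known device~\cite{KM94,DMP10}. For the Monge--Amp\`ere equation, convex integration has produced very weak solutions~\cite{LP17}. Here we need an exact pushforward identity, in which all branches of a folded map are added and the unknown density appears on both sides. We obtain it by proving an inequality on larger and larger balls and then using conservation of mass.

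Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:results} gives an example and derives the two theorems from one proposition, which is proved in Section~\ref{sec:construction}.

\section{Basics and notations}\label{sec:prelim}

\subsection{The scheme}
Except in Proposition~\ref{prop:example}, we assume that $\pi=e^{-U}$ is a probability density with
\[
U\in C^\infty(\R^d)\,,\qquad 0<\lambda I\le D^2U\le LI\,,\qquad 0<h<1/L\,.
\]
We identify measures with their densities, and give $\mathcal P_2(\R^d)$ the metric $W_2$. The open ball of radius $R$ about the origin is $B_R$, with $B_0=\emptyset$.

By~\cite[Theorem 10.4.9]{AGS08} and the logarithmic Sobolev inequality, $\D$ consists of the densities $p\in\mathcal P_2\cap W^{1,1}_{\mathrm{loc}}$ with $\nabla p/p+\nabla U\in L^2(p)$. We call $p\in\D$ \emph{regular} if it is bounded, positive and of class $C^{1,1}_{\mathrm{loc}}$. Since $T_{cp}=T_p$ for $c>0$, we also apply $\Phi$ to positive multiples of elements of $\D$. From $\int\nabla p=0$ we get
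\begin{equation}\label{eqn:mean}
\int y\,\rd\Phi(p)=\int(x-h\nabla U)\,p\,\rd x\,.
\end{equation}
Let $X\sim p\in\D$, let $Y\in L^2$ be independent of $X$, and let $q$ be the law of $X+Y$. Differentiating the convolution gives $q\in\D$ and the classical identity
\begin{equation}\label{eqn:score}
\nabla\ln q(X+Y)=\E[\nabla\ln p(X)\mid X+Y]\,.
\end{equation}

\subsection{Convex order}
Measures compared in convex order have finite mass and finite first moment. Let $\G$ be the set of Lipschitz convex functions. We write $\mu\preceq\nu$ if $\int g\,\rd\mu\le\int g\,\rd\nu$ for all $g\in\G$. By Strassen's theorem~\cite{S65}, this holds exactly when $\nu=\mu K$ for a martingale kernel $K$, that is, a Markov kernel with $\int y\,K(x,\rd y)=x$.

Let $[g]_R$ be the diameter of the essential range of $\nabla g$ on $B_R$. We call $g$ \emph{normalized} if $g\ge g(0)=0$; then $|\nabla g|\le[g]_R$ on $B_R$. To compare measures of equal mass and first moment, it suffices to test normalized $g$. The interior gradient estimate for convex functions and Poincar\'e's inequality give
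\begin{equation}\label{eqn:convex}
[g]_R\le CR^{-d-1}\inf_{l\text{ affine}}\int_{B_{2R}}|g-l|\le C'R^{1-d}\int_{B_{2R}}\Delta g\,.
\end{equation}
We write $\mu\prec\nu$ if for every $R$ there is $c_R>0$ such that
\[
\int g\,\rd(\nu-\mu)\ge c_R[g]_R\qquad\text{for all }g\in\G\,.
\]
A measure is \emph{locally bounded below} if on each ball it dominates a positive multiple of Lebesgue measure. A martingale kernel is \emph{positive} if for every $R$ there is $c>0$ with $K(x,\rd y)\ge c\one_{B_R}(y)\rd y$ for all $x\in B_R$.

\begin{lemma}\label{lem:order}
\begin{enumerate}
\item[(a)] If $\nu=\mu K$ with $K$ positive and $\mu\ne0$, then $\mu\prec\nu$ and $\nu$ is locally bounded below.
\item[(b)] If $\mu\prec\nu$ and $\nu$ is locally bounded below, then $\nu=\mu K$ for a positive $K$.
\item[(c)] Let $\mu\prec\nu$. Suppose that $\sigma_j=(\nu_j-\mu_j)-(\nu-\mu)$ has zero mass and zero first moment, is supported in a fixed ball, and tends to zero against continuous functions. Then $\mu_j\prec\nu_j$ for large $j$.
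\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $R$ with $\mu(B_{2R})>0$. If $l$ is an affine function supporting $g$ at $x\in B_{2R}$, then $Kg(x)-g(x)=\int(g-l)K(x,\rd y)\ge c\int_{B_{2R}}|g-l|$. Integrate in $x$ and use~\eqref{eqn:convex}. The lower bound on $\nu$ is immediate.

(b) Let $\mu_m=\mu\one_{B_m}$, and let $K_m(x,\cdot)$ be uniform on $x+B_{2m}$. Then $\mu_mK_m$ has a bounded density supported in $B_{3m}$, and $\int g\,\rd(\mu_mK_m-\mu_m)\le C_m[g]_{3m}$. Choose $0<\epsilon_m<2^{-m}$ with $\epsilon_m\mu_mK_m\le2^{-m}\nu$ and $\epsilon_mC_m\le2^{-m}c_{3m}$. Then
\[
\mu-\sum_{m\ge1}\epsilon_m\mu_m\preceq\nu-\sum_{m\ge1}\epsilon_m\mu_mK_m\,.
\]
If $K_0$ is a martingale kernel for this pair, take $K=K_0+\sum_m\epsilon_m\one_{B_m}(x)(K_m-K_0)$.

(c) The $\sigma_j$ are bounded in total variation. For a fixed large $R$, Arzel\`a--Ascoli gives $|\int g\,\rd\sigma_j|\le o(1)[g]_R$ uniformly in $g$. This is eventually at most $\frac12\int g\,\rd(\nu-\mu)$.
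\end{proof}

\section{Wrong fixed points}\label{sec:results}

\subsection{An example}
The mechanism can be seen on the line, with two folds. The following applies to both targets used in~\cite{XL24}.

\begin{proposition}\label{prop:example}
Let $\pi=e^{-U}\in\mathcal P_2(\R)$ with $U$ smooth and even. For every $h>0$, \eqref{eqn:FE} has a fixed point $p\ne\pi$ such that $p/\pi$ is positive, of class $C^{1,1}$, and constant outside a bounded interval.
\end{proposition}

\begin{proof}
Let $\tau:[-M,M]\to[-M,M]$ be the continuous odd map with three affine branches of slopes $3,-3,3$, each onto. It fixes $\pm M$ and preserves Lebesgue measure. For even continuous $P:[-M,M]\to[\frac12,2]$, set $X(m)=\int_0^m1/P$ and consider
\[
P(m)=1+\int_0^m\Big(\frac{X-X\circ\tau}{h}-U'(X)\Big)\,.
\]
We have $|X|\le2M$, and $P\mapsto X$ is $4M$-Lipschitz in the supremum norm. For small $M$ the right side is therefore a contraction of this set of functions, so there is a solution.

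Define $p$ on $I=X([-M,M])$ by $p(X(m))=P(m)$. Then $p\one_I=X_\sharp\rd m$ and $(\ln p)'(X)=P'$. Hence $T_p\circ X=X-hP'-hU'(X)=X\circ\tau$, so $T_p$ preserves $p\one_I$ and fixes the endpoints of $I$. Extend $p$ continuously by a constant multiple of $\pi$, and normalize. Now $T_p$ is Lipschitz on $\R$, preserves $p$, and is not the identity.
\end{proof}

This cannot happen with a continuous second derivative.

\begin{proposition}\label{prop:rigid}
The only fixed point in $\D$ with a bounded positive $C^2$ density is $\pi$.
\end{proposition}

\begin{proof}
Let $p$ be such a fixed point. If $\det DT_p(x_0)=0$, then $T_p(x_0+B_r)$ has volume $o(r^d)$ and $p$-mass at least $cr^d$, which is impossible for bounded $p$. Now $T_p=\nabla\Psi$ with $\Psi=\frac12|x|^2-hU-h\ln p$, and $\Psi$ is coercive because $hL<1$. The nonsingular matrix $D^2\Psi$ is positive definite at a minimum point, hence everywhere. So $T_p$ is an optimal map from $p$ to itself, and must be the identity.
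\end{proof}

\subsection{The closure of the set of fixed points}
The main construction turns strict inequalities in convex order into exact solutions of~\eqref{eqn:FE}.

\begin{proposition}\label{prop:main}
Below, $\bar p$ and $\bar p_k$ are smooth regular densities, and $\epsilon,\epsilon_k>0$ are arbitrary.
\begin{enumerate}
\item[(i)] If $\Phi(\bar p)\prec\bar p$, there is a regular $p$ with $\Phi(p)=p$ and $|\ln(p/\bar p)|\le\epsilon$.
\item[(ii)] If $\pi=\N(0,I)$ and $\Phi(\bar p_k)\prec\bar p_{k+1}$ for all $k\ge0$, there are regular $p_k$ with $\Phi(p_k)=p_{k+1}$ and $|\ln(p_k/\bar p_k)|\le\epsilon_k$.
\end{enumerate}
\end{proposition}

We postpone the proof and first draw the consequences.

\begin{theorem}\label{thm:main}
For $\rho\in\mathcal P_2(\R^d)$ the following are equivalent:
\begin{enumerate}
\item[(a)] $\rho\in\C_h$, that is, $\rho\in\D$ and $\Phi(\rho)\preceq\rho$;
\item[(b)] $\rho$ is a limit of regular fixed points of~\eqref{eqn:FE};
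\item[(c)] there are $\rho_j\in\D$ with $\rho_j\to\rho$ and $\Phi(\rho_j)\to\rho$.
\end{enumerate}
The set $\C_h$ is convex and unbounded, and $\C_h\subset\C_{h'}$ for $0<h'<h$.
\end{theorem}

Condition (c) holds for the limit of any convergent run that stays in $\D$. Thus $\C_h$ is also the closure of the set of all such limits.

\begin{proof}
Clearly (b) implies (c). Assume (c). A subsequence of the plans $(\mathrm{Id},T_{\rho_j})_\sharp\rho_j$ converges in $W_2$ to a plan $\gamma$ with both marginals $\rho$. Integrating by parts and passing to the limit gives
\[
\int\xi(x)\cdot(y-x)\,\rd\gamma=h\int(\nabla\cdot\xi-\xi\cdot\nabla U)\,\rd\rho\qquad\text{for }\xi\in C_c^\infty(\R^d;\R^d)\,.
\]
Let $\bar y\in L^2(\rho)$ be the conditional mean of $y$ given $x$. Then $h\nabla\rho=(x-\bar y-h\nabla U)\rho$ in distributions. A measure whose gradient is a measure has a $BV_{\mathrm{loc}}$ density, and the identity then shows that $\rho\in W^{1,1}_{\mathrm{loc}}$. So $\rho\in\D$ and $T_\rho=\bar y$. Jensen's inequality gives (a). We prove that (a) implies (b) in two steps.

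\emph{Step 1: one strict inequality.} Let $\beta=(d+3)/2$ and $p_*=(M+U)^{-\beta}$ with $M$ large. This is a multiple of a smooth regular density. For $0\le t\le h$ put
\[
T_t=x-t\psi\nabla U\,,\qquad\psi=1-\frac{\beta}{M+U}\,,\qquad H=\frac{(M+U)^{1-\beta}}{\beta-1}-(M+U)^{-\beta}\,.
\]
Then $T_h=T_{p_*}$ and $\nabla H=-p_*\psi\nabla U$, and $H$ is comparable to $(1+|x|)^{-d-1}$. Since $|\nabla U|^2\le2L(U-\min U)$, we have $DT_t=I-tD^2U+O(1/M)$ uniformly. So $T_t$ is uniformly bi-Lipschitz, with symmetric Jacobian $DT_t\ge\frac12(1-hL)I$. For $g\in\G$ smooth with bounded Hessian,
\[
\frac{\rd}{\rd t}\int g(T_t)\,p_*=\int\nabla g(T_t)\cdot\nabla H=-\int H\operatorname{tr}\big(D^2g(T_t)DT_t\big)\le-c\int\frac{\Delta g(y)\,\rd y}{(1+|y|)^{d+1}}\,.
\]
Integrating in $t$, using~\eqref{eqn:convex} and mollifying, we obtain
\begin{equation}\label{eqn:gap}
\Gamma(g):=\int g\,\rd\big(p_*-\Phi(p_*)\big)\ge cR^{-2}[g]_R\qquad\text{for all }g\in\G,\ R\ge1\,.
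\end{equation}
In particular $|\nabla g(y)|\le C(1+|y|^2)\Gamma(g)$ for normalized $g$.

\emph{Step 2: smoothing.} Let $X\sim\rho\in\C_h$. By~\eqref{eqn:mean}, $\E\nabla U(X)=0$. Let $Z$ be independent of $X$, with a smooth density supported in $B_1$. By strong convexity there is a vector $b$ with $|b|\le L\epsilon/\lambda$ such that $X_\epsilon=X+\epsilon Z+b$ satisfies $\E\nabla U(X_\epsilon)=0$. Its law $\rho_\epsilon$ then has the same mean as $\Phi(\rho_\epsilon)$. By~\eqref{eqn:score},
\[
T_{\rho_\epsilon}(X_\epsilon)=\E[T_\rho(X)+e\mid X_\epsilon]
\]
for a random vector $e$ with $|e|\le C\epsilon$. For normalized $g$, Jensen's inequality, the relation $\Phi(\rho)\preceq\rho$ and Step~1 give
\[
\begin{aligned}
\int g\,\rd\big(\rho_\epsilon-\Phi(\rho_\epsilon)\big)&\ge\E g(X_\epsilon)-\E g(T_\rho(X)+e)\\
&\ge-C\epsilon\,\Gamma(g)\,\E\big(1+|X|^2+|T_\rho(X)|^2\big)\,.
\end{aligned}
\]
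Since $T_{p+q}=(pT_p+qT_q)/(p+q)$, we always have
\begin{equation}\label{eqn:subadd}
\Phi(p+q)\preceq\Phi(p)+\Phi(q)\,.
\end{equation}
Hence $\bar p=\rho_\epsilon+\sqrt\epsilon\,p_*$ satisfies $\int g\,\rd(\bar p-\Phi(\bar p))\ge(\sqrt\epsilon-C\epsilon)\Gamma(g)$. By~\eqref{eqn:gap}, $\Phi(\bar p)\prec\bar p$ for small $\epsilon$. Once scaled to mass one, $\bar p$ is smooth and regular, and it tends to $\rho$ as $\epsilon\to0$. Proposition~\ref{prop:main}(i) gives (b).

Finally, $\C_h$ is convex by~\eqref{eqn:subadd}. It contains the probability densities proportional to $p_*$, which tend to zero uniformly as $M\to\infty$, so it is unbounded. The map $T_\rho$ for step $h'<h$ is a convex combination of the identity and the map for step $h$, which gives $\C_h\subset\C_{h'}$.
\end{proof}

\subsection{Every possible limit attracts a dense set}
Now let $\pi=\N(0,I)$ and $0<h<1$. Write $P_t\mu$ for the exact gradient flow from $\mu$. It is the law of $e^{-t}X+\sqrt{1-e^{-2t}}Z$, with $X\sim\mu$ and $Z\sim\pi$ independent. Set
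\[
\C_0=\{\mu\in\mathcal P_2:\ P_t\mu\preceq\mu\text{ for all }t\ge0\}\,.
\]

\begin{theorem}\label{thm:gauss}
\begin{enumerate}
\item[(a)] For each $\mu\in\C_h$ there is a dense set of $\rho_0\in\mathcal P_2$ for which all iterates of~\eqref{eqn:FE} are regular and $\rho_k\to\mu$. Hence $\C_h$ is exactly the set of limits of runs that stay in $\D$.
\item[(b)] We have
\[
\{\pi*\eta:\ \eta\in\mathcal P_2\text{ centered}\}\subset\C_h\subset\C_0\subset\{\mu:\ \pi\preceq\mu\}\,,
\]
and every element of $\C_0$ is within distance $\sqrt d\,h^{1/4}$ of $\C_h$.
\end{enumerate}
\end{theorem}

For instance, however small $h$ is, one dense set of data converges to $\pi$ and another converges to $\N(0,100I)$, with no breakdown in either case.

\begin{proof}
Let $X\sim\mu\in\C_h$ and $Y\sim\eta\in\mathcal P_2$ be independent. By~\eqref{eqn:mean}, $\mu$ is centered. By~\eqref{eqn:score}, $T_{\mu*\eta}(X+Y)=\E[T_\mu(X)+(1-h)Y\mid X+Y]$, so
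\begin{equation}\label{eqn:conv}
\Phi(\mu*\eta)\preceq\mu*\mathrm{Law}\big((1-h)Y\big)\,.
\end{equation}

(a) Smooth positive densities that equal a multiple of $\pi$ outside a ball are dense in $\mathcal P_2$. Let $\bar p_0$ be one of them, and let $m$ be the mean of $\Phi(\bar p_0)$. Outside a larger ball, $\Phi(\bar p_0)$ is a multiple of $\pi$. Inside that ball, a nonnegative convex function is bounded by a constant times its integral over the doubled ball. So there is $C\ge1$ such that every $g\in\G$ with $g\ge g(m)=0$ satisfies
\[
\int g\,\rd\Phi(\bar p_0)\le C\,\E g(m+2Z)\le\E g(m+2CZ)\,.
\]
Thus $\Phi(\bar p_0)\preceq\N(m,4C^2I)\preceq\mu*\N(m,4C^2I)$. For $k\ge1$ define
\[
\bar p_k=\mu*\N\big((1-h)^{k-1}m,\ 5C^2(1-h)^{k-1}I\big)\,.
\]
By Lemma~\ref{lem:order}(a), convolution with a centered Gaussian is a strict increase in convex order. Together with~\eqref{eqn:conv}, this gives $\Phi(\bar p_k)\prec\bar p_{k+1}$ for all $k\ge0$. Since $\bar p_k\to\mu$, Proposition~\ref{prop:main}(ii) with $\epsilon_k=2^{-k}\epsilon$ proves the first claim. The second then follows from Theorem~\ref{thm:main}.

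(b) The first inclusion follows from~\eqref{eqn:conv} with $\mu=\pi$. For the second, let $\mu\in\C_h$ and let $g\in\G$ be smooth with bounded Hessian. Convexity and integration by parts give
\[
0\ge\int\big(g(T_\mu)-g\big)\,\rd\mu\ge h\int(\Delta g-x\cdot\nabla g)\,\rd\mu\,.
\]
Applied to the convex function $x\mapsto\E g(e^{-t}x+\sqrt{1-e^{-2t}}Z)$, this says $\frac{\rd}{\rd t}\int g\,\rd P_t\mu\le0$. So $\mu\in\C_0$. The third inclusion follows by letting $t\to\infty$.

Last, let $X\sim\mu\in\C_0$, let $s=\sqrt h$, and let $q$ be the law of $X'=X+\sqrt sZ$. Applying~\eqref{eqn:score} to the Gaussian summand gives
\[
T_q(X')=\E[(1-h)X+\sigma Z\mid X']\,,\qquad\sigma=(1-h)\sqrt s+h/\sqrt s\,.
\]
Here $\sigma^2=(1-h+h^2)s+2h-2h^2\le s+2h-h^2$. With $e^{-t}=1-h$ we get $\Phi(q)\preceq(P_t\mu)*\N(0,sI)\preceq q$. So $q\in\C_h$, and $W_2(q,\mu)\le\sqrt{ds}$.
\end{proof}

\section{Construction of exact solutions}\label{sec:construction}
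We prove Proposition~\ref{prop:main} by fixing the density on one annulus at a time. Each annulus is assigned a part of the desired image and is folded so that it approximately fills that part. Whatever it leaves unfilled is passed to the later annuli. We abbreviate lower semicontinuous to l.s.c.

\subsection{Assigning mass to an annulus}

\begin{lemma}\label{lem:split}
Let $\nu$ have a positive l.s.c.\ density. Let $\mu'+\mu''\prec\nu$, where $\mu',\mu''\ne0$ and $\mu'$ has compact support. Then there is $0\le\alpha\in C_c(\R^d)$ such that $\nu-\alpha$ has a positive l.s.c.\ density, $\mu'\preceq\alpha$, and $\mu''\prec\nu-\alpha$.
\end{lemma}

\begin{proof}
Take $K$ from Lemma~\ref{lem:order}(b), and set $\alpha_0=\mu'K$ and $\beta_0=\mu''K$. By part (a) of that lemma, $\mu'\prec\alpha_0$ and $\mu''\prec\beta_0$, and there is a continuous $\omega>0$ with $2\omega\le\min(\alpha_0,\beta_0)$ a.e. Fix a cutoff $0\le\eta\le1$ in $C_c(B_2)$ that equals $1$ on $B_1$.

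An integrable function lying between $0$ and an l.s.c.\ function is an $L^1$ limit of $C_c$ functions with the same bounds. Apply this to $\alpha_0\one_{B_R}-\eta\omega$, for $R\ge2$. We obtain $\alpha_R\in C_c(B_{R+1})$, as close as we wish to $\alpha_0\one_{B_R}$ in $L^1$, with $\eta\omega\le\alpha_R\le\nu-2\omega$ a.e. Let $\alpha=\alpha_R+\zeta$, where $\zeta$ is chosen in a fixed $(d+1)$-dimensional subspace of $C_c(B_1)$ so that $\alpha$ has the mass and first moment of $\alpha_0$.

By choosing $R$ and then $\alpha_R$, we make $\|\zeta\|_\infty$ and $\int|y||\alpha-\alpha_0|$ arbitrarily small. In particular we can ensure $0\le\alpha\le\nu-\omega$. For normalized $g$, dropping the nonnegative term $\int_{B_R^c}g\alpha_0$ gives
\[
\begin{aligned}
\int g\,\rd(\nu-\alpha-\mu'')\ge{}&\int g\,\rd(\beta_0-\mu'')-C[g]_1\|\zeta\|_\infty\\
&-(R+1)[g]_{R+1}\|\alpha_R-\alpha_0\one_{B_R}\|_1\,.
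\end{aligned}
\]
With the same order of choices this is at least $\frac12\int g\,\rd(\beta_0-\mu'')$. Hence $\mu''\prec\nu-\alpha$.

Let $\operatorname{supp}\mu'\subset B_{R_0}$. For normalized $g$, let $\tilde g$ be the supremum of the affine functions that support $g$ at points of $B_{R_0}$. Then $\tilde g\le g$, with equality on $B_{R_0}$, and $0\le\tilde g(y)\le[g]_{R_0}|y|$. Using $\mu'\prec\alpha_0$,
\[
\int g\,\rd(\alpha-\mu')\ge\int\tilde g\,\rd(\alpha-\mu')\ge[g]_{R_0}\Big(c_{R_0}-\int|y||\alpha-\alpha_0|\Big)\ge0\,.\qedhere
\]
\end{proof}

To reach $\alpha$ in the weak sense, we use the scalar case of the theorem of Kinderlehrer and Pedregal~\cite{KP91}:

\smallskip
\noindent(KP) \emph{Let $\Omega$ be a bounded Lipschitz open set. Let $(\vartheta_x)_{x\in\Omega}$ be a measurable family of centered probability measures on a fixed compact subset of $\R^d$. Then there are $\varphi_j\in C_c^\infty(\Omega)$, with uniformly bounded gradients and tending uniformly to zero, such that
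\[
\int_\Omega f(x,\nabla\varphi_j)\,\rd x\to\int_\Omega\int f(x,\xi)\,\rd\vartheta_x(\xi)\,\rd x\qquad\text{for all }f\in C(\overline\Omega\times\R^d)\,.
\]}
Their Jensen condition is automatic here, because quasiconvexity means convexity for scalar functions. Smoothness and compact support come from cutting off and mollifying.

\subsection{Folds of variable wavelength}
To pass from weak approximation to a pointwise bound on the image density, we add a small zigzag. Its wavelength has to vary in space without the Jacobian degenerating.

Let $\Lambda$ be the $4$-periodic triangle wave with $\Lambda(\theta)=\theta$ on $[-1,1]$ and $\Lambda(\theta)=2-\theta$ on $[1,3]$. Fix a smooth $a:[0,1]\to[1,3]$ that equals $1$ near $0$ and $3$ near $1$. For integers $m$ and $t\in[m,m+1]$, define
\[
z(s,t)=\Lambda\big(a(t-m)\Lambda(3^ms)\big)\,,\quad Q(s,t)=\int_0^sz(s',t)\,\rd s'\,,\quad W(x,t)=\sum_{i=1}^dQ(x_i,t)\,.
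\]
Since $\Lambda(3\Lambda(\theta))=\Lambda(3\theta)$, we have $z(s,t)=\Lambda(3^ms)$ for $t$ near $m$, on either side.

Let $G(\theta)=\int_0^\theta\Lambda$. The $4$-periodic function $\int_0^\theta\Lambda(a\Lambda(\theta'))\,\rd\theta'$ equals $G(a\theta)/a$ on $[-1,1]$ and $[2G(a)-G(a(2-\theta))]/a$ on $[1,3]$. These formulas match to first order, so it is $C^{1,1}$ in $(\theta,a)$. Consequently $Q\in C^{1,1}_{\mathrm{loc}}$ and
\begin{equation}\label{eqn:Q}
|Q|+|Q_t|+|Q_{tt}|\le C3^{-t}\,,\qquad|Q_s|+|Q_{st}|\le C\,.
\end{equation}

\begin{lemma}\label{lem:fold}
There are $\kappa_0,C>0$, depending only on $d$, with the following property. Let $S$ be a vector field, and let $r>0$ and $t$ be functions, all smooth on $B=x_0+B_{\ell(x_0)}$, where $\ell=3^{-t}$. Suppose that on $B$
\begin{equation}\label{eqn:slow}
\ell|\nabla t|+\ell^2|D^2t|+r^{-1}\big(\ell|DS|+\ell|\nabla r|+\ell^2|D^2r|\big)\le\kappa_0\,.
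\end{equation}
Then $w=rW(x,t(x))$ is smooth off a relatively closed null set, $|\nabla w|\le Cr$, and $(S+\nabla w)_\sharp(\one_B\rd x)$ has density at most $C|B|\,r(x_0)^{-d}$.
\end{lemma}

\begin{proof}
For small $\kappa_0$, the functions $\ell$ and $r$ stay within a factor $2$ of their values at $x_0$. We have
\[
\nabla w=r\,\big(z(x_i,t(x))\big)_{i\le d}+e\,,\qquad e=rW_t\nabla t+W\nabla r\,.
\]
By~\eqref{eqn:Q} and~\eqref{eqn:slow}, $|e|\le C\kappa_0r$, and $S$, $r$ and $e$ have Lipschitz constants at most $C\kappa_0r/\ell$.

Partition $B$ according to $m=\lfloor t\rfloor$ and to the intervals of linearity of $\Lambda$ that contain $3^mx_i$ and $a(t-m)\Lambda(3^mx_i)$, for $i\le d$. There are at most $C$ pieces. For $x,x'$ in the same piece,
\[
z(x_i,t(x))-z(x_i',t(x'))=\pm3^ma(t(x)-m)(x_i-x_i')+O(\kappa_0|x-x'|/\ell)\,.
\]
So $S+\nabla w$ expands distances on each piece by a factor at least $cr/\ell$. Each piece therefore contributes a density of at most $C(\ell/r)^d$.

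Finally, $w$ can fail to be smooth only where $3^mx_i$ is an odd integer or $a(t-m)\Lambda(3^mx_i)=\pm1$. The first set consists of hyperplanes. Away from them, the function defining the second has nonzero $x_i$-derivative, so that set is null too.
\end{proof}

We let the wavelength tend to zero at the sphere $|x|=n$ by using
\[
t_n(x)=-\log_3\big(\kappa(n-|x|)\big)\,,\qquad x\in B_n\,.
\]
Fix a smooth $\chi$ with $0\le\chi'\le1$, $\chi(s)=0$ for $s\le-1$, and $\chi(s)=s$ for $s\ge1$. The functions $N-\chi(N-t_n)$ and $N+\chi(t_n-N)$ are smooth versions of $\min(t_n,N)$ and $\max(t_n,N)$. Wherever they are not locally constant, they differ from $t_n$ by at most $1$. Hence, for them and for $t_n$, the first two terms of~\eqref{eqn:slow} are $O(\kappa)$ on $\{n-\frac12<|x|<n\}$, uniformly in $n$ and $N$. We fix $\kappa\le1/6$ so that these two terms sum to at most $\kappa_0/2$.

\subsection{The induction}
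We say that $p\in\D$ has \emph{level $n$} if $p=\pi e^{-(v+w)/h}$, so that $T_p=x+\nabla v+\nabla w$, where:
\begin{itemize}
\item $v\in C^\infty(\R^d)$, and $w$ is Lipschitz and vanishes outside $B_n$;
\item $w$ is $C^{1,1}_{\mathrm{loc}}$ in $B_n$ and smooth off a closed null set;
\item $w=r_0W(x,t_n(x))$ in $B_n$ near $\partial B_n$, for a constant $r_0\in(0,1]$.
\end{itemize}
Let $q\in\mathcal P_2$ be a continuous positive density. The pair $(p,q)$ is \emph{$n$-admissible} if $p$ has level $n$, the remainder
\[
\nu=q-(T_p)_\sharp(p\one_{B_n})
\]
has a positive l.s.c.\ density, and $(T_p)_\sharp(p\one_{B_n^c})\prec\nu$. The pairs $(\bar p,\bar p)$ and $(\bar p_k,\bar p_{k+1})$ in Proposition~\ref{prop:main} are $0$-admissible.

\begin{lemma}\label{lem:step}
Let $(p,q)$ be $n$-admissible. There are densities $p^j$ of level $n+1$, equal to $p$ outside $\{n-1\le|x|\le n+2\}$, with $p^j/p\to1$ uniformly and
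\begin{equation}\label{eqn:moments}
\int(p^j-p)=0\,,\qquad\int(p^j-p)\nabla U=0\,,
\end{equation}
such that for large $j$:
\begin{enumerate}
\item[(i)] if $q=p$, then $(p^j,p^j)$ is $(n+1)$-admissible;
\item[(ii)] if $\pi=\N(0,I)$, then $(p^j,q)$ is $(n+1)$-admissible.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Omega=B_{n+1}\setminus\overline{B_n}$. Let $f$, $\mu'$ and $\mu''$ be the images under $T_p$ of the restrictions of $p$ to $B_n$, $\Omega$ and $B_{n+1}^c$. Take $\alpha$ from Lemma~\ref{lem:split}. Given $\epsilon\in(0,1)$, we will choose $r_1,\varphi,\delta,N$, in this order.

\emph{Step 1: weak approximation.} Write $J_y=y+(1+\epsilon)[-r_1,r_1]^d$. Choose $r_1\in(0,1]$ so that $\alpha\le\alpha(y)+\epsilon$ on $J_y$ for every $y$. Let $K$ be a martingale kernel with $\mu'K=\alpha$. Apply (KP) with $\vartheta_x$ equal to the law of $y-T_p(x)$ under $K(T_p(x),\rd y)$. Then $(T_p+\nabla\varphi_j)_\sharp(p\one_\Omega)\to\alpha$ weakly. Since $\alpha$ is absolutely continuous, the convergence is uniform over cubes. So we can fix $\varphi\in C_c^\infty(\Omega)$, with $|\varphi|\le\epsilon$ and with $|\nabla\varphi|$ bounded independently of $\epsilon$, such that $S=x+\nabla(v+\varphi)$ satisfies
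\begin{equation}\label{eqn:cubes}
S_\sharp(p\one_\Omega)(J_y)\le|J_y|\,(\alpha(y)+2\epsilon)\qquad\text{for all }y\,.
\end{equation}

\emph{Step 2: folding.} Take $\delta$ small, so that in particular $w=r_0W(x,t_n)$ on $\{n-2\delta<|x|<n\}$. Let $r$ be a smooth function with values between $r_0$ and $r_1$, equal to $r_0$ for $|x|\le n$ and to $r_1$ for $|x|\ge n+\delta$. If $n=0$, take $r_0=r_1$. For a large integer $N$ put
\[
t=\begin{cases}N-\chi(N-t_n)&n-2\delta<|x|<n\,,\\ N+\chi(t_{n+1}-N)&n\le|x|<n+1\,.\end{cases}
\]
This function is smooth, since it equals $N$ near $|x|=n$. It equals $t_n$ for $|x|\le n-\delta$, and $t_{n+1}$ near $|x|=n+1$. Let $w'=rW(x,t)$ on $\{n-2\delta<|x|<n+1\}$ and $w'=w$ elsewhere. Set
\[
p'=\pi e^{-(v+\varphi+w')/h}\,,\qquad T'=T_{p'}=S+\nabla w'\,.
\]
Condition~\eqref{eqn:slow} holds wherever $t$ is defined, if $\delta$ is small and then $N$ is large. Indeed $\ell\le\delta$ throughout, and $\ell=3^{-N}$ where $r$ varies. By Lemma~\ref{lem:fold} and~\eqref{eqn:Q}, $p'$ has level $n+1$, and we can ensure $|\ln(p'/p)|\le2\epsilon/h$. Moreover $T'(B_{n+1})\subset B_R$ with $R$ independent of $\epsilon$.

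\emph{Step 3: the image density.} We claim that, with $C$ independent of $\epsilon$,
\begin{equation}\label{eqn:dominate}
f':=T'_\sharp(p'\one_{B_{n+1}})\le f+\alpha+C\epsilon\one_{B_R}\,.
\end{equation}
Nothing has changed on $\{|x|\le n-\delta\}$, so this set contributes at most $f$. Next consider the layers
\[
\mathcal L=\{n-\delta<|x|<n+2\delta\}\cup\{n+1-2\delta<|x|<n+1\}\,.
\]
By Besicovitch's theorem, $\mathcal L$ is covered with bounded overlap by balls $x_0+B_{\ell(x_0)}$, $x_0\in\mathcal L$. Their total volume is $O(\delta)$. By Lemma~\ref{lem:fold}, $\mathcal L$ contributes at most $C\delta\min(r_0,r_1)^{-d}$, which is below $\epsilon$ for small $\delta$.

Cover the rest of $\Omega$ by the cubes $D$ of side $2\cdot3^{-N}$ on which all the functions $\Lambda(3^Nx_i)$ are affine. For large $N$ we have $T'=S+r_1(\Lambda(3^Nx_i))_{i\le d}$ on each such cube. This map expands distances by at least $3^Nr_1-\sup_\Omega|DS|$. Also, $y\in T'(D)$ implies $S(D)\subset J_y$. As $N\to\infty$, the contribution of $D$ at $y$ is therefore at most
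\[
(1+o(1))\,e^{2\epsilon/h}(2r_1)^{-d}\int_Dp(x)\one_{\{S(x)\in J_y\}}\,\rd x\,,
\]
uniformly in $D$ and $y$. Summing over $D$ and using~\eqref{eqn:cubes} proves~\eqref{eqn:dominate}.

We also need $f'$ to have an upper semicontinuous version. For $s<n+1$, let $f_s'$ be the density of $T'_\sharp(p'\one_{B_s})$. Consider the points of $\overline{B_s}$ that lie on $\partial B_s$, lie in the exceptional null set for $w'$, or satisfy $\det DT'=0$. They form a compact set, whose image is null by the area formula. Off that image, $T'$ is locally a finite smooth covering, so $f_s'$ is continuous there. Thus $f'_s$ agrees a.e.\ with an upper semicontinuous function. The layer estimate gives $0\le f'-f_s'\le C'(n+1-s)$ for $s$ near $n+1$. So $f'$ is a.e.\ the infimum of $f'_s+C'(n+1-s)$ along a sequence $s\uparrow n+1$, and it too has an upper semicontinuous version.

\emph{Step 4: the remainder.} Take $\epsilon=1/j$ and set $p^j=p'+\zeta_j$. Here $\zeta_j$ lies in a fixed $(d+1)$-dimensional subspace of $C_c^\infty(\{n+1<|x|<n+2\})$ and is chosen so that~\eqref{eqn:moments} holds. This is possible because $\nabla U$ is an open map, so that $1,\partial_1U,\dots,\partial_dU$ are linearly independent on every ball. We have $\zeta_j\to0$ in $C^1$, so $p^j$ has level $n+1$ for large $j$.

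Let $q^j=p^j$ in case (i) and $q^j=q$ in case (ii). Put
\[
\nu_j=q^j-f'=(\nu-\alpha)+(q^j-q)-(f'-f-\alpha)\,,\qquad\mu_j=(T_{p^j})_\sharp(p^j\one_{B_{n+1}^c})\,.
\]
The density $\nu-\alpha$ is bounded below by a positive constant on each ball. By Step~3, $\nu_j$ therefore has a positive l.s.c.\ version for large $j$.

The function $f'-f-\alpha$ is supported in a fixed ball and is at most $C/j$, and its integral tends to zero. Hence it tends to zero in $L^1$. The differences $q^j-q$ and $\mu_j-\mu''$ are also supported in a fixed ball and tend weakly to zero. Finally, $\nu_j-\mu_j=q^j-\Phi(p^j)$ has zero mass and zero first moment, by~\eqref{eqn:mean} and~\eqref{eqn:moments}; in case (ii) this uses $\nabla U=x$. Lemma~\ref{lem:order}(c), applied to $\mu''\prec\nu-\alpha$, gives $\mu_j\prec\nu_j$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
(i) Start from $p^{(0)}=\bar p$. Lemma~\ref{lem:step}(i) gives $n$-admissible pairs $(p^{(n)},p^{(n)})$ with $|\ln(p^{(n+1)}/p^{(n)})|\le2^{-n-1}\epsilon$. On each ball the sequence is eventually constant. Its limit $p$ is thus a bounded positive $C^{1,1}_{\mathrm{loc}}$ probability density with $|\ln(p/\bar p)|\le\epsilon$. For fixed $m$ and large $n$, admissibility gives $(T_p)_\sharp(p\one_{B_m})\le p^{(n)}$. Letting $n\to\infty$ and then $m\to\infty$, we get
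\[
(T_p)_\sharp p\le p\,.
\]
Both sides have mass one, so they are equal. Then $\int|T_p-x|^2p\le4\int|x|^2p<\infty$, so $p\in\D$.

(ii) Visit the indices $k\ge0$ in an order that returns to each of them infinitely often. At each visit to $k$, apply Lemma~\ref{lem:step}(ii) to the current pair $(p_k,p_{k+1})$, raising the level of $p_k$ by one. The change in $p_k$ is continuous, is supported in a fixed ball and is as small as we wish. By~\eqref{eqn:moments} it has zero mass and zero first moment. So, for $k\ge1$, the pair $(p_{k-1},p_k)$ stays admissible at its own level, by Lemma~\ref{lem:order}(c). Keep the total change of $\ln p_k$ below $\epsilon_k$. As in (i), the limits are probability densities with $(T_{p_k})_\sharp p_k\le p_{k+1}$. Equality follows, and so does $p_k\in\D$.
\end{proof}

The velocities built here have large local Lipschitz constants, and our results make no claim about runs from a prescribed smooth datum or with a regularized score. They show that existence of the Wasserstein gradient at every step, even together with convergence of the iterates, does not certify the answer. What it does certify is the inequality $\Phi(\rho)\preceq\rho$.

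\end{document}
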